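\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Large eigenvalues of sparse biased orientations:\\ sharp thresholds and a Cauchy resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand\DD{\mathcal D}
\newcommand\FF{\mathcal F}
\newcommand\CC{\mathbb C}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\eps{\varepsilon}
\newcommand\prob{\xrightarrow{\PP}}
\newcommand\rc{\mathrm{rc}}
\newcommand\HS{\mathrm{HS}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\step[1]{\smallskip\noindent\emph{#1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
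\newtheorem{lemma}{Lemma}
\newtheorem*{llv}{Concentration after regularization}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=*,itemsep=4pt}

\begin{document}
\maketitle

\begin{abstract}
We study the large eigenvalues of the Hermitian adjacency matrix of the second kind for the biased orientation $\DD(n,p,p')$, where $p'$ converges. Mohar proved that they follow the eigenvalues of the mean matrix when $np\gg\log n$. We show that the exact condition is $np\gg\ell:=\sqrt{\log n/\log\log n}$. We then describe how they disappear when $np/\ell$ has a finite positive limit. Let $f$ be an eigenvector of the mean, with a fixed index from either end, whose eigenvalue has absolute value $(\kappa+o(1))\ell$, $\kappa>0$. For $\kappa>\sqrt2$ it gives an outlier. For $1<\kappa<\sqrt2$ the random matrix still has an eigenvector close to $f$, behind $n^{1-\kappa^2/2+o(1)}$ other eigenvalues. For $\kappa<1$ the eigenvalue becomes a resonance: the spectral measure of $f$ is asymptotically a Cauchy law of width $n^{-\kappa^2/2+o(1)}$. The results about $f$ also hold for the constant vector and the ordinary adjacency matrix of $G(n,p)$.
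\end{abstract}

\section{Introduction}

Let $\DD(n,p,p')$ be the random oriented graph on $[n]$ in which each pair $u<v$ independently becomes an edge with probability $p$. The edge is directed from $u$ to $v$ with probability $p'$, and from $v$ to $u$ otherwise. Put $d=np$. Mohar~\cite{Mohar2026} studied the Hermitian adjacency matrix of the second kind~\cite{Mohar2020} of this graph, and found that a bias creates an unbounded number of large eigenvalues. If $d/\log n\to\infty$ and $p'$ converges, each fixed eigenvalue from either end agrees, on the scale $d$, with that of the mean matrix. He left the sharp density open. We determine it, and we find what replaces the large eigenvalues when it is reached.

The competing eigenvalues come from vertices of high degree. For undirected graphs, Krivelevich and Sudakov~\cite{KS} proved that the largest eigenvalue is asymptotic to the larger of $d$ and the square root of the maximum degree; see also~\cite{BBK}. The two cross when $d$ is of order
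\[
 \ell=\sqrt{\log n/\log\log n}.
\]
The closest work to ours is by Alt, Ducatez and Knowles~\cite{ADK1}. They describe the spectral edge of $G(n,p)$ through this crossing, and call the eigenvalue that comes from the mean the \emph{stray eigenvalue}. They remark that its eigenvector is close to the constant vector \cite[Remark~1.4]{ADK1}. Their edge theorems cover fewer than $\sqrt d$ eigenvalues, whereas we follow the stray eigenvalue past polynomially many. In~\cite{ADK2} the same authors prove localization of polynomially many eigenvectors, for $d\gg\sqrt{\log n}\log\log n$, where the stray eigenvalue is still an outlier. A different transition, caused by weak bias in tournaments, is treated by Kunisky, Spielman and Yu~\cite{KSY}.

We prove two theorems. The first gives the exact range of Mohar's limits, by adapting the star decomposition of~\cite{KS,BBK}. The second is the main result. When $d$ is of order $\ell$, an eigenvector of the mean outlives its outlier by a factor $\sqrt2$ in density. Below that point its spectral measure has a Cauchy shape, and we determine the exponent of the width. To our knowledge this line shape and its width are new for $G(n,p)$ as well.

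Here is the heuristic. At height $\kappa\ell$ there are about $n\rho$ eigenvalues of stars, where $\rho=n^{-\kappa^2/2}$. Each is coupled to the eigenvector of the mean with strength about $n^{-1/2}$. The Weisskopf--Wigner theory of decay~\cite{WW} predicts a Cauchy line of width $\rho$, provided that this exceeds the spacing $1/(n\rho)$, that is, provided that $\kappa<1$. A proof needs a smooth and positive density of star eigenvalues on the scale $\rho$, although the model is discrete. It must also control the interaction between stars, whose trivial bound is of the same order $\rho$ as the width.

From~\cite{ADK2} we take the idea of deleting the vertices of high degree and proving anticoncentration for Green function entries of the remaining graph. We also use the cavity method~\cite{AAT} and a Bernoulli decomposition as in~\cite{AGKW}.

\subsection*{Comments about the use of AI}

This paper was written by an AI model. No proof relies on a computer calculation.

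\section{The model, the critical scale, and spectral measures}

\subsection{The Hermitian matrix and the modes of its mean}

Let $\omega=e^{i\pi/3}$. An arc $u\to v$ gives the entries $H_{uv}=\omega$ and $H_{vu}=\overline\omega$, and all other entries of $H$ are zero. Eigenvalues are listed in decreasing order. Put $M=\EE H$ and $W=H-M$. We always assume that $p>0$ and $p'\to r\in[0,1]$. For $r\ne\frac12$ let $c_*=\frac{\sqrt3}2|2r-1|$, $\theta_*=\arctan(2c_*)$, and
\[
 \Lambda_k=\frac{c_*}{\theta_*+(k-1)\pi},\qquad
 \Lambda'_k=\frac{c_*}{k\pi-\theta_*}.
\]
For $r=\frac12$ let $\Lambda_1=\frac12$, and let all other $\Lambda_k,\Lambda_k'$ be zero. The diagonalization in \cite[Lemma~1 and the proof of Theorem~2]{Mohar2026} shows that, for fixed $k$,
\begin{equation}\label{eq:mean}
 \lambda_k(M)/d\to\Lambda_k,\qquad \lambda_{n+1-k}(M)/d\to-\Lambda_k'.
\end{equation}
Let $E_*$ be one of these eigenvalues with $\Lambda:=\lim|E_*|/d>0$. Then $E_*$ is simple, its distance from the other eigenvalues of $M$ is at least a constant times $d$, and it has a unit eigenvector
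\begin{equation}\label{eq:mode}
 f(u)=n^{-1/2}e^{i\vartheta u/n},\qquad \vartheta=O(1).
\end{equation}
We call $(E_*,f)$ a \emph{mode of strength} $\Lambda$. Taking $\omega=1$ instead gives the adjacency matrix of $G(n,p)$, for which the constant vector is a mode of strength $1$.

The \emph{spectral measure of a unit vector} $f$ is
\[
 \mu_f=\sum_{j=1}^n|\ip{\psi_j}{f}|^2\,\delta_{\lambda_j(H)},
\]
where $\psi_1,\dots,\psi_n$ are orthonormal eigenvectors of $H$.

\subsection{Notation and degrees on the critical scale}

Inner products are conjugate-linear in the first argument. We write $\|\cdot\|$ for the Euclidean and operator norms. The largest absolute row or column sum of a matrix $B$ is $\|B\|_\rc$; it is submultiplicative and at least $\|B\|$. The coordinate projection onto $S\subseteq[n]$ is $P_S$. Vectors and matrices indexed by a subset of $[n]$ are extended by zero. The letters $c,C$ denote positive constants, and \emph{whp} means with probability $1-o(1)$.

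We write $a\preceq b$ if $a\le n^{o(1)}b$, with a deterministic $o(1)$ that is uniform in all variables. A quantity is \emph{negligible} if it is at most $d^{-A_n}$ for a deterministic sequence $A_n\to\infty$. To prove this whp, it is enough to treat each fixed exponent.

Suppose that $d/\ell\to\gamma\in(0,\infty)$. Then $d^2\log d\sim\frac12\gamma^2\log n$, so
\begin{equation}\label{eq:losses}
 (\log d)^{O(d^2)}\preceq1,\qquad d^{\,o(d^2)}\preceq1 .
\end{equation}
If $D=(t+o(1))\ell^2$ with $t>0$, Stirling's formula gives
\begin{equation}\label{eq:tail}
 \PP\{\deg u=D\}=n^{-t/2+o(1)},\qquad \PP\{\deg u\ge D\}=n^{-t/2+o(1)}.
\end{equation}
The events that two given vertices have degree $D$ have covariance $\preceq n^{-1-t}$, as one sees by conditioning on the edge between them. So if $t<2$, then with probability $1-n^{-c}$ there are $n^{1-t/2+o(1)}$ vertices of degree $D$, even among the vertices $u>n/2$. In particular, for fixed $k$, the $k$th largest degree is whp $(2+o(1))\ell^2$.

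\section{Our main theorems}

\begin{theorem}[The exact range of the extreme-eigenvalue limits]\label{thm:values}
Let $\omega=e^{i\pi/3}$, $p'\to r$ and $d/\ell\to\gamma\in[0,\infty]$. Fix $k\ge1$. If $\gamma>0$, then
\[
 \frac{\lambda_k(H)}d\prob\max\Bigl\{\Lambda_k,\frac{\sqrt2}\gamma\Bigr\},\qquad
 \frac{\lambda_{n+1-k}(H)}d\prob-\max\Bigl\{\Lambda'_k,\frac{\sqrt2}\gamma\Bigr\}.
\]
If $\gamma=0$ and $n^2p\to\infty$, these ratios tend in probability to $+\infty$ and $-\infty$. Consequently, for an arbitrary sequence $p>0$, the limits \eqref{eq:mean} hold in probability for $H$ and all fixed $k$ if and only if $d/\ell\to\infty$.
\end{theorem}

Thus a mode gives an outlier when $\gamma\Lambda>\sqrt2$. The next theorem follows it below this point.

\begin{theorem}[Survival and the Cauchy resonance]\label{thm:modes}
Let $H$ be the matrix of $\DD(n,p,p')$ with $p'\to r$, or the adjacency matrix of $G(n,p)$. Suppose that $d/\ell\to\gamma\in(0,\infty)$. Let $(E_*,f)$ be a mode of strength $\Lambda$, and put $\kappa=\gamma\Lambda$.
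\begin{enumerate}
\item If $\kappa>1$, then whp $H$ has a simple eigenvalue $(1+o(1))E_*$ whose unit eigenvector $\psi$ satisfies $|\ip\psi f|=1-o(1)$. If $1<\kappa<\sqrt2$, this eigenvalue has index $n^{1-\kappa^2/2+o(1)}$, counted from its end of the spectrum.
\item If $\kappa<1$, there are random numbers $\lambda_*$ and $\Gamma>0$ with
\[
 \frac{\lambda_*}{E_*}\prob1,\qquad \frac{\log\Gamma}{\log n}\prob-\frac{\kappa^2}2,
\]
such that
\begin{equation}\label{eq:cauchy}
 \sup_{x\in\mathbb R}\Bigl|\mu_f\bigl((-\infty,\lambda_*+x\Gamma]\bigr)-\int_{-\infty}^x\frac{dy}{\pi(1+y^2)}\Bigr|\prob0 .
\end{equation}
In particular, the largest value of $|\ip\psi f|$ over all unit eigenvectors $\psi$ of $H$ tends to $0$ in probability, and $|\ip f{e^{itH/\Gamma}f}|\prob e^{-|t|}$ for every fixed real $t$.
\end{enumerate}
\end{theorem}

Part (ii) is an obstruction that no reindexing of the eigenvalues can remove: for $\kappa<1$, no eigenvector of $H$ corresponds to the mode.

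\section{Ingredients of the proofs}

Throughout this section $d/\ell\to\gamma\in(0,\infty)$. We use only $|\omega|=1$ and the listed properties of a mode.

\subsection{Separating the stars from the mean}

We need the following result of Le, Levina and Vershynin \cite[Theorem~2.1]{LLV}.

\begin{llv}
Let a graph on $N$ vertices have independent edges with probabilities $p_{ij}$ and adjacency matrix $A$, and put $\bar d=N\max p_{ij}$. With probability at least $1-1/N$ the following holds. Choose at most $10N/\bar d$ vertices and delete any edges incident with them. If the resulting graph has adjacency matrix $A'$ and maximum degree $d'$, then $\|A'-\EE A\|\le C(\sqrt{\bar d}+\sqrt{d'})$.
\end{llv}

This applies to $H$ with $\bar d\asymp d$. Indeed, the upper triangle of $H$ is a bounded linear combination of two triangular $0$--$1$ matrices. One records all edges, and the other records the edges that have the likelier direction. We apply the result to the two bipartite graphs on $2n$ vertices that these matrices define.

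Call a vertex \emph{heavy} if its degree exceeds $d^{3/2}$.

\begin{lemma}\label{lem:stars}
The following hold whp.
\begin{enumerate}
\item Every vertex $u$ has degree at most $3\ell^2$, has at most $d$ heavy neighbours, and satisfies $\sum_{v\sim u}\deg v\le5d\deg u+6\log n$.
\item $H=T+M+R$, where $\|R\|=O(d^{3/4})$ and $T$ is the part of $H$ on a forest of disjoint stars. The centres are the heavy vertices, and the star at $x$ has between $\deg x-d$ and $\deg x$ leaves.
\item At most $n/d$ vertices are heavy or have a heavy neighbour. If $M'$ is obtained from $M$ by setting their rows and columns to zero, then $\|M-M'\|_\HS\le\sqrt{2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bound follows from \eqref{eq:tail}. Given the neighbours of $u$, the sum in (i) is dominated by $\deg u+2\Bin(n\deg u,p)$. A binomial variable with mean $\mu$ exceeds $2\mu+3\log n$ with probability at most $n^{-3}$, which gives the bound on the sum. A vertex is heavy with probability at most $e^{-d^{3/2}}$, so whp at most $ne^{-d}$ are. This gives (iii), since $|M_{uv}|\le p$.

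Put $m=\lceil d^{2/3}\rceil$. Suppose that $m$ heavy vertices lie within distance $2$ of one vertex. They then lie in a tree with at most $2m+1$ vertices, and meet at least $md^{3/2}/3$ further edges. The expected number of such configurations is at most
\[
 n(Cd)^{2m+1}\,\PP\{\Bin(mn,p)\ge md^{3/2}/3\}\le n(Cd)^{2m+1}e^{-md^{3/2}}\to0.
\]
Also, whp no two vertices have four common neighbours. Hence at most $4m\le d$ paths of length $1$ or $2$ lead from any vertex to other heavy vertices. This completes (i).

Let $T$ consist of the edges $xy$ such that $x$ is heavy, $y$ is not, and $x$ is the only heavy neighbour of $y$. At most $d$ edges at a heavy vertex are left out. Deleting $T$ leaves maximum degree at most $d^{3/2}$, so the cited result gives (ii).
\end{proof}

\subsection{The graph without its hubs}

Fix a mode with $\kappa\ne1$. Replacing $H$ by $-H$ if necessary, assume that $E_*>0$, so $E_*\sim\kappa\ell$. Put
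\begin{gather*}
 \rho=n^{-\kappa^2/2},\qquad \sigma=\tfrac1{200}\min\{1,\kappa^2,|1-\kappa^2|\},\qquad t_*=n^{1/2-2\sigma},\\
 \eps=1/\log d,\qquad D_0=\lceil(1-3\eps)E_*^2\rceil,\qquad I=[E_*-d^{4/5},E_*+d^{4/5}].
\end{gather*}
Note that $D_0\le(1-2\eps)E^2$ for $E\in I$. A \emph{hub} is a vertex of degree at least $D_0$. Let $X$ be the set of hubs and $V_0=[n]\setminus X$. By \eqref{eq:tail}, whp $|X|\preceq n\rho$. Let $H_0,T_0,M_0,R_0$ be the principal submatrices on $V_0$.

\begin{lemma}\label{lem:H0}
The following hold whp.
\begin{enumerate}
\item $H_0$ has a simple eigenvalue $\lambda_0=E_*+O(d^{3/4})$ with a unit eigenvector $\psi_0$ such that $\|\psi_0-f\|\le d^{-1/5}$. Its other eigenvalues are at distance at least $c\eps d$ from $I$.
\item Let $F(z)$ be the inverse of $z-H_0$ on $\CC^{V_0}\cap\psi_0^\perp$, extended by zero on $\psi_0$ and $\CC^X$. If $\re z\in I$ and $|\im z|\le n^{-\sigma}$, then $\|F(z)\|\le1$ and $\|F(z)\|_\rc\preceq1$. Moreover, $\|\psi_0\|_\infty\preceq n^{-1/2}$.
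\item All but a negligible fraction of the vertices satisfy $|\psi_0(u)-f(u)|\le d^{-1/6}n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{lem:stars}, $\|H_0-T_0-M'\|=O(d^{3/4})$. The matrices $T_0$ and $M'$ have disjoint supports, and $\|T_0\|\le\sqrt{D_0}\le(1-\eps)E$ for all $E\in I$. Weyl's inequality gives the eigenvalues. The restriction $f'$ of $f$ to the vertices not counted in Lemma~\ref{lem:stars}(iii) satisfies $\|f-f'\|\le d^{-1/2}$ and $\|(H_0-E_*)f'\|=O(d^{3/4})$. The gap now gives $\|\psi_0-f\|=O(d^{-1/4}/\eps)$ for a suitable phase.

(ii) Let $E\in I$, $G_T=(E-T_0)^{-1}$ and $B=H_0-T_0=M_0+R_0$. Then $\|G_TR_0\|\le d^{-1/5}$. Iterating $\xi=G_T(E-H_0)\xi+G_TB\xi$ and telescoping $(G_TB)^L-(G_TR_0)^L$ gives, for $\xi\in\CC^{V_0}$,
\begin{equation}\label{eq:expand}
 \xi=\sum_{j<L}(G_TB)^jG_T\Bigl[(E-H_0)\xi+M_0(G_TR_0)^{L-1-j}\xi\Bigr]+(G_TR_0)^L\xi .
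\end{equation}
Consider the norm $\max_u|\xi(u)|/(d+\deg u)$, which differs from $\|\xi\|_\infty$ by a polynomial factor in $d$. By Lemma~\ref{lem:stars}(i), the unsigned adjacency matrix has operator norm $O(d\log d)$ for it. On a star with $m$ leaves,
\[
 G_T=\frac1E+\frac{ET_0+T_0^2}{E(E^2-m)},\qquad E^2-m\ge2\eps E^2 .
\]
So $G_TB$ has operator norm $O(\log^4d)$ for the weighted norm. Also $\|M_0\xi\|_\infty\le dn^{-1/2}\|\xi\|$. Take $L=\lceil5\log n/\log d\rceil=O(d^2)$ in \eqref{eq:expand}. By \eqref{eq:losses},
\[
 \|\xi\|_\infty\preceq\|(E-H_0)\xi\|_\infty+n^{-1/2}\|\xi\| .
\]
With $E=\lambda_0$ and $\xi=\psi_0$ this bounds $\|\psi_0\|_\infty$. Next let $\xi=F(E)\xi'$ with $\|\xi'\|_\infty\le1$. Then $\|\xi\|\le\sqrt n$ and $\|(E-H_0)\xi\|_\infty\le1+\sqrt n\|\psi_0\|_\infty\preceq1$. Since $F(E)$ is Hermitian, $\|F(E)\|_\rc\preceq1$. The series $F(E+i\eta)=\sum_{j\ge0}(-i\eta)^jF(E)^{j+1}$ extends this to complex $z$.

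(iii) Call $v$ \emph{irregular} if $\deg v>2d$ or $|(Wf)(v)|>d^{3/4}n^{-1/2}$. By Bernstein's inequality this has probability at most $e^{-c\sqrt d}$. Fix $L$. By Markov's inequality and the degree bound, whp only a negligible fraction of the vertices are within distance $L+1$ of an irregular one. Let $u$ be any other vertex, and use \eqref{eq:expand} with $E=\lambda_0$ and $\xi=\psi_0-P_{V_0}f$.

At the vertices $v$ within distance $L$ of $u$, the matrix $G_T$ acts as $1/E$, the rows of $B$ have at most $2d$ nonzero entries, and
\[
 ((E-H_0)\xi)(v)=(Wf)(v)+(E_*-\lambda_0)f(v)=O(d^{3/4}n^{-1/2}).
\]
As $\|\xi\|\le d^{-1/5}$, the sum in \eqref{eq:expand} is $O_L(d^{-1/5}n^{-1/2})$ at $u$. The last term has norm at most $d^{-L/5}$, so it exceeds $d^{-1/5}n^{-1/2}$ at no more than $nd^{-2(L-1)/5}$ vertices. Since $L$ is arbitrary, (iii) follows.
\end{proof}

\subsection{A recursion on the Galton--Watson tree}

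Let $g=\lfloor(\frac12-\sigma)\log n/\log d\rfloor=O(d^2)$. Take a Galton--Watson tree with Poisson$(d)$ offspring, cut at depth $g+1$. For $E\in I$ put $Y_v=0$ if $v$ has depth $g+1$ or degree at least $D_0$. Otherwise put
\begin{equation}\label{eq:rec}
 Y_v=1\Big/\max\Bigl\{\eps E,\ E-\sum_{w\text{ child of }v}Y_w\Bigr\}.
\end{equation}
Let $Y=Y(E)$ be the value at the root. Always $0\le Y_v\le1/(\eps E)$. Hence, if $v$ has depth at most $g$ and at most $d^{3/2}$ children, the maximum in \eqref{eq:rec} is its second term and
\begin{equation}\label{eq:light}
 1\le EY_v\le1+d^{-1/3}.
\end{equation}

The next lemma shows that the tree can move $Y$ on every relevant scale.

\begin{lemma}\label{lem:steps}
Let $E\in I$ and $n^{-1/2}\le\tau\le1/d$. There is a measure $\pi$ of mass at least $d^{-5}$ on
\[
 \{(y,y'):cd^{-3/2}\tau\le y'-y\le\tau\}
\]
whose two marginals are at most the law of $Y$. The same holds for the law of $Y_v$ at a vertex of depth $10$.
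\end{lemma}

\begin{proof}
Let $v_0$ be the vertex in question and let $v_{j+1}$ be the first child of $v_j$. With probability $1-o(1)$, each $v_j$ with $j<g-10$ has between $d-\sqrt d\log d$ and $2d$ children, and each of these has at most $2d$ children. We work on this event.

For $j<g-10$ and $k\in\{1,\lfloor\sqrt d\rfloor\}$, delete the last $k$ children of $v_j$ with their descendants, and denote the new values by $\tilde Y$. By \eqref{eq:rec},
\[
 Y_{v_j}-\tilde Y_{v_j}=Y_{v_j}\tilde Y_{v_j}\sum_{w\text{ deleted child}}Y_w,\qquad
 Y_{v_i}-\tilde Y_{v_i}=Y_{v_i}\tilde Y_{v_i}(Y_{v_{i+1}}-\tilde Y_{v_{i+1}})\quad(i<j).
\]
With \eqref{eq:light} this gives $0\le1-\tilde Y_{v_i}/Y_{v_i}\le\sqrt d\,(2/E)^{2(j-i)+2}$, and therefore
\[
 Y_{v_0}-\tilde Y_{v_0}=(1+o(1))\,\frac kE\prod_{i\le j}Y_{v_i}^2 .
\]
List these differences by increasing $j$, with the larger $k$ first. The first has order $d^{-5/2}$, each is $O(d^{3/2})$ times the next, and the last is $\preceq n^{-1+2\sigma}$. So the first one that is at most $\tau$ is at least $cd^{-3/2}\tau$. Some fixed pair $(j,k)$ therefore gives a difference in the required range on an event of probability at least $1/(4g)$.

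On this event, the law of the pruned tree is at most $d^2$ times the Galton--Watson law. Indeed, the ratio of the Poisson probabilities of $N$ and $N-k$ is at most $(d/(N-k))^k\le d^2$ for $N\ge d-\sqrt d\log d$. Let $\pi$ be $d^{-2}$ times the law of $(\tilde Y_{v_0},Y_{v_0})$ restricted to the event.
\end{proof}

\begin{lemma}\label{lem:fourier}
Uniformly for $E\in I$ and $0<|t|\le\sqrt n$, we have $|\EE e^{itY}|\le d^{61}/|t|+e^{-cd}$.
\end{lemma}

\begin{proof}
We may assume that $|t|\ge d^{61}$. Condition on the tree down to depth $10$. With probability $1-e^{-cd}$, every vertex of smaller depth has between $d/2$ and $2d$ children. There are then $Z\asymp d^{10}$ vertices $v$ of depth $10$, their values $Y_v$ are independent, and $Y=\Phi((Y_v))$ for a smooth function $\Phi$ on $[0,1/(\eps E)]^Z$. The derivative $\partial_v\Phi$ is the product of $Y_a^2$ over the ten ancestors $a$ of $v$. By \eqref{eq:light} it equals $(1+o(1))E^{-20}$, and all second derivatives are at most $1$ in absolute value.

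Take $\pi$ from Lemma~\ref{lem:steps} with $\tau=E^{20}/|t|$. The average of its marginals is at most the law of $Y_v$. So we can write $Y_v=y_v+\xi_v\tau_v$, where the pairs $(y_v,\tau_v)$ are independent, the $\xi_v$ are fair bits independent of everything else, $0\le\tau_v\le\tau$, and $\tau_v\ge cd^{-3/2}\tau$ with probability at least $d^{-5}$. Expanding $\Phi$ at $y=(y_v)$ and averaging over the bits gives
\[
 |\EE_\xi e^{itY}|\le\prod_v\bigl|\cos\bigl(\tfrac12t\tau_v\partial_v\Phi(y)\bigr)\bigr|+|t|Z^2\tau^2 .
\]
The last term is at most $d^{61}/|t|$. With probability $1-e^{-d}$, at least $cd^5$ of the cosines have an argument of absolute value in $[cd^{-3/2},1]$. The product is then at most $e^{-cd^2}$.
\end{proof}

\subsection{From the tree to the graph}

We shall evaluate $F$ at the random energy $\lambda_0$, so the next lemma has to be uniform in $E$.

\begin{lemma}\label{lem:transfer}
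Whp the following hold for all $E\in I$. If $u$ is uniform in $V_0$, then $|\EE_ue^{itF(E)_{uu}}-\EE e^{itY(E)}|$ is negligible, uniformly for $|t|\le t_*$. Moreover, $|EF(E)_{uu}-1|\le d^{-1/4}$ for all but a negligible fraction of the vertices.
\end{lemma}

\begin{proof}
Assume Lemmas~\ref{lem:stars} and~\ref{lem:H0}. Suppose that the ball of radius $g+1$ around $u$ is a tree with at most $(2d)^j$ vertices at each depth $j$. Compute the values $Y_v$ on it. A non-hub $v$ has at most $d$ heavy children, so \eqref{eq:light} gives
\[
 \sum_wY_w\le D_0(1+d^{-1/3})/E+d/(\eps E)\le(1-\eps)E .
\]
Thus the maximum in \eqref{eq:rec} is always its second term. Define a vector on the ball by $\phi(u)=Y_u$ and $\phi(v')=Y_{v'}H_{v'v}\phi(v)$ for each child $v'$ of $v$. It vanishes on hubs, and \eqref{eq:rec} gives $(E-H_0)\phi=e_u-w$, where $w$ is supported at depth $g+1$ and $\|w\|_\infty\le(\eps E)^{-g-1}$. By \eqref{eq:losses},
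\[
 \|\phi\|_1\preceq1,\qquad\|w\|_1\preceq1,\qquad\|w\|^2\preceq d^{-g}\preceq n^{-1/2+\sigma}.
\]
Put $\phi'=\phi-\ip{\psi_0}\phi\psi_0$. Then $F(E)e_u=\phi'+F(E)w$, and hence
\[
 F(E)_{uu}=\phi'(u)+\ip{\phi'}w+\ip{F(E)w}w .
\]
Since $\ip\phi w=0$ and $\|\psi_0\|_\infty\preceq n^{-1/2}$, we obtain
\begin{equation}\label{eq:local}
 |F(E)_{uu}-Y_u(E)|\preceq n^{-1/2+\sigma}\qquad\text{for all }E\in I.
\end{equation}

Now choose $m=\lceil d^{\log d}\rceil\preceq1$ independent uniform vertices. Breadth-first search couples their balls with $m$ independent Galton--Watson trees. The coupling fails with probability $O(d\,\EE N^2/n)\preceq n^{-2\sigma}$, where $N$ is the total size of the trees. Each tree violates the bounds $(2d)^j$ with probability at most $e^{-cd}$. So whp \eqref{eq:local} holds at all the chosen vertices. With \eqref{eq:light}, this shows that whp all but a fraction $m^{-1/2}$ of the vertices satisfy the second assertion.

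For the first assertion, $F(E)_{uu}$ is $1$-Lipschitz in $E$. By induction in \eqref{eq:rec}, $Y(E)$ has Lipschitz constant at most $(2\eps^{-2})^{g+1}\preceq1$. Apply Hoeffding's inequality on a grid of pairs $(E,t)$ of polynomial size, once given the graph and once for the independent trees. Whp, and for all $(E,t)$, the sample averages of $e^{itF(E)_{uu}}$ and $e^{itY(E)}$ are within $m^{-1/3}$ of their respective means. By \eqref{eq:local} the two sample averages differ by $\preceq n^{-\sigma}$. Finally, the fraction of hubs is negligible.
\end{proof}

\subsection{Upper and lower bounds for resonance probabilities}

Put $A=200/\kappa^2$ and $t_0=d^{A+61}$. Lemmas~\ref{lem:fourier} and~\ref{lem:transfer} give, whp,
\begin{equation}\label{eq:decay}
 |\EE_ue^{itF(E)_{uu}}|\le2d^{-A}\qquad(E\in I,\ t_0\le|t|\le t_*).
\end{equation}
The choice of $A$ ensures that
\begin{equation}\label{eq:power}
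 (3d^{-A})^m\le n^{-3}\qquad\text{for }m\ge E_*^2/30 .
\end{equation}

\begin{lemma}\label{lem:upper}
Let $1/n\le\delta\le1$. Let $S$ be a sum of $m\ge E_*^2/30$ independent copies of a real variable $y$ with $|\EE e^{ity}|\le3d^{-A}$ for $t_0\le|t|\le1/\delta$. Then, for all real $x$ and all $\delta'\ge\delta$,
\[
 \PP\{|S-x|\le\delta'\}\preceq\delta',\qquad \EE\,\frac1{\max\{\delta,|S-x|\}}\preceq1 .
\]
\end{lemma}

\begin{proof}
Esseen's inequality~\cite{Esseen} states that $\PP\{|S-x|\le\delta'\}\le C\delta'\int_{|t|\le1/\delta'}|\EE e^{itS}|\,dt$. By \eqref{eq:power} the integral is at most $2t_0+1$. Summing over dyadic values of $\delta'$ gives the second bound.
\end{proof}

For the width of the resonance we also need a lower bound at the particular energy $\lambda_0$. Smoothness does not provide one, so we construct a neighbourhood that hits this energy.

By a \emph{random neighbourhood} of size $D$ of a vertex $x$ we mean $D$ independent uniform samples $u_1,\dots,u_D\in V_0$, with the edges $xu_i$ independently oriented by the rule of the model.

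\begin{lemma}\label{lem:lower}
Let $\kappa<1$, and assume the conclusions of Lemmas~\ref{lem:H0} and~\ref{lem:transfer}. There is an integer $D\in[D_0,(1+\eps)E_*^2]$ such that, for every $x>n/2$, a random neighbourhood of size $D$ satisfies
\[
 \PP\Bigl\{\Bigl|\lambda_0-\sum_iF(\lambda_0)_{u_iu_i}\Bigr|\le\rho,\quad
 \Bigl|\sum_iH_{xu_i}\psi_0(u_i)\Bigr|\ge n^{-1/2}\Bigr\}\succeq\rho .
\]
\end{lemma}

\begin{proof}
Write $E=\lambda_0$ and $y_u=F(E)_{uu}$. Let $U$ be the set of $u\in V_0$ with $|Ey_u-1|\le d^{-1/4}$ and $|\psi_0(u)-f(u)|\le d^{-1/6}n^{-1/2}$. It omits a negligible fraction of $V_0$, so at the cost of a factor $2$ we may sample from $U$. Let $\nu$ be the law of $y_u$ on $U$. For $|t|\le t_*$, its characteristic function $\hat\nu(t)$ differs from that of $Y(E)$ by a negligible amount. Fix a smooth $\varphi$ with $\mathbf 1_{[-1/2,1/2]}\le\varphi\le\mathbf 1_{[-1,1]}$. We divide the samples into groups.

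\step{The smooth group.}
Let $S_1$ be the sum of the values of $m_1=\lfloor E^2/20\rfloor$ samples. Since $\rho t_*\ge n^{\sigma}$, the rapid decay of $\hat\varphi$ and \eqref{eq:power} give
\[
 \EE\varphi\Bigl(\frac{S_1-s}\rho\Bigr)=\frac\rho{2\pi}\int_{|t|\le t_0}\hat\varphi(\rho t)\hat\nu(t)^{m_1}e^{-its}\,dt+O(n^{-2}).
\]
The main term is $\rho t_0^2$-Lipschitz in $s$. The left side has integral at least $\rho$ and is supported on an interval of length at most $E$. So it is at least $\rho/E$ at some point $s_1=m_1/E+O(d^{3/4})$. With $\delta_0=1/(4Et_0^2)$ we get
\begin{equation}\label{eq:smooth}
 \PP\{|S_1-s|\le\rho\}\ge\rho/(2E)\qquad\text{whenever }|s-s_1|\le\delta_0 .
\end{equation}
Note that $\delta_0=d^{-O(1)}$.

\step{The aligned group.}
By \eqref{eq:mode}, there is a constant $c\le1/2$ such that the phase of $f$ varies by at most $1/10$ on $[1,cn]$. Take $m_2=\lfloor(\frac{19}{20}-d^{-1/5})E^2\rfloor$ samples. By the pigeonhole principle there is $s_2=m_2/E+O(d^{3/4})$ such that, with probability at least $(c/2)^{m_2}\delta_0/(4E)\succeq1$, they all lie in $[1,cn]$ and their sum is within $\delta_0/4$ of $s_2$.

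\step{The correcting groups.}
Put $\delta_1=\delta_0/d^3$ and $\tau_j=2^{-j}/d$ for $0\le j\le q$, where $q=O(\log d)$ and $\tau_q\le\delta_0/4$. The measure given by Lemma~\ref{lem:steps} for $\tau_j$ has mass $d^{-O(1)}$ in some square of side $\delta_1$. Choose a point $(a_j,a_j')$ of its support in this square. Then
\[
 cd^{-3/2}\tau_j\le\beta_j:=a_j'-a_j\le\tau_j,
\]
and $Y(E)$ is within $\delta_1$ of each of $a_j,a_j'$ with probability $d^{-O(1)}$. By Fourier inversion of $\varphi((\cdot-a_j)/2\delta_1)$, the measure $\nu$ gives mass $d^{-O(1)}$ to the $2\delta_1$-neighbourhood of $a_j$, and similarly for $a_j'$. In particular $a_j=(1+o(1))/E$.

Let $m_3=\lceil d^{8/5}\rceil$. The deficit $E-s_1-s_2-m_3\sum_ja_j$ equals $(1+o(1))Ed^{-1/5}$. We have $a_0/\beta_0=O(d^{3/2})$ and $\beta_{j-1}/\beta_j=O(d^{3/2})$. Repeated division with remainder therefore writes the deficit as
\[
 m_4a_0+\sum_{j=0}^qk_j\beta_j+\beta,\qquad m_4=O(d^{9/5}),\quad0\le k_j\le m_3,\quad0\le\beta\le\delta_0/4,
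\]
with integers $m_4,k_j\ge0$. For each $j$, require $k_j$ samples to be within $2\delta_1$ of $a_j'$ and $m_3-k_j$ samples to be within $2\delta_1$ of $a_j$. Require $m_4$ further samples to be within $2\delta_1$ of $a_0$. This involves $O(d^{9/5})$ samples, so it has probability $\succeq1$ by \eqref{eq:losses}.

\step{Conclusion.}
Let $D=m_1+m_2+(q+1)m_3+m_4=(1+O(d^{-1/5}))E^2$, which lies in the stated range. On the events above, the values outside the smooth group add up to within $\delta_0$ of $E-s_1$. By \eqref{eq:smooth}, the full sum is then within $\rho$ of $E$ with probability $\succeq\rho$.

Finally, require every edge to have its likelier direction, which has probability at least $2^{-D}\succeq1$. Then $H_{xu}$ is constant on the aligned group, and $m_2\ge0.9D$. Hence $|\sum_iH_{xu_i}\psi_0(u_i)|\ge(0.81-0.1-o(1))Dn^{-1/2}$.
\end{proof}

\section{Proofs of the main theorems}

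\subsection{Proof of Theorem \ref{thm:values}}

\begin{proof}
Let $\gamma=\infty$. For fixed $\delta>0$ we have $n\PP\{\deg u\ge\delta d^2\}\le n(e/\delta d)^{\delta d^2}\to0$, because $d^2\log d/\log n\to\infty$. The cited result of~\cite{LLV}, with no edges deleted, gives $\|W\|/d\prob0$. Now use \eqref{eq:mean}.

Let $0<\gamma<\infty$. By Lemma~\ref{lem:stars}, $H$ is within $O(d^{3/4})$ of $T+M'$, whose two terms have disjoint supports. A star with $m$ leaves has nonzero eigenvalues $\pm\sqrt m$. So the $k$ extreme eigenvalues of $T$ at each end have absolute value $(\sqrt2+o(1))\ell$. Those of $M'$ are given by \eqref{eq:mean}. Merging the two spectra proves the formulas.

Let $\gamma=0$ and $n^2p\to\infty$, and fix $C\ge1$. If $d\le1/C$, the graph whp has $k$ isolated edges, so $k$ eigenvalues at each end have absolute value at least $1\ge Cd$. If $d>1/C$, consider the first $\lfloor n^{1/3}\rfloor$ vertices. Whp none lies in a triangle and no two are within distance $3$. Independently, each has at least $C^2d^2=o(\ell^2)$ neighbours among the other vertices with probability $n^{-o(1)}$. So whp the graph has an induced union of $k$ stars with at least $C^2d^2$ leaves each. Interlacing gives the same bound $Cd$.

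Finally, if $d/\ell\not\to\infty$, pass to a subsequence on which it has a finite limit $\gamma$. If $\gamma>0$, the limits \eqref{eq:mean} fail for $H$ and large $k$, since $\Lambda_k\to0$. If $\gamma=0$, pass to a further subsequence. Either the previous paragraph applies, or $n^2p$ is bounded and $H=0$ with probability bounded away from zero. In both cases the limit for $\lambda_1$ fails.
\end{proof}

\subsection{Restoring the hubs}\label{sect:restore}

We now prepare the proof of Theorem~\ref{thm:modes}. Let $D_x$ be the number of neighbours in $V_0$ of a hub $x$. Let $\FF$ be generated by $X$, $H_0$, $P_XHP_X$ and the numbers $D_x$. The conclusions of Lemmas~\ref{lem:H0} and~\ref{lem:transfer} are $\FF$-measurable. So are the following properties, which hold whp.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There are $\preceq n\rho$ hubs, and $\preceq n\rho$ vertices of degree $D_0-1$ in $H_0$. All hubs have degree at most $3\ell^2$.
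\item The graph induced on $X$ has $\preceq n\rho^2$ edges, and none if $\kappa>1$. Its components have at most $k_0=\lceil4/\kappa^2\rceil$ vertices.
\item If $\kappa<1$, then for every integer $D\in[D_0,(1+\eps)E_*^2]$ there are $\succeq n\rho$ hubs $x>n/2$ with $D_x=D$.
\end{enumerate}
Here (a) follows from \eqref{eq:tail}. For (b), the expected number of connected sets of $k$ hubs is $\preceq n\rho^k$ for fixed $k$. Property (c) follows from (b) and the degree counts after \eqref{eq:tail}. Fix an outcome of $\FF$ with all these properties. From now on, probabilities are conditional on it.

Given also the edges at all other hubs, the neighbours of $x$ in $V_0$ form a uniform $D_x$-subset of those vertices whose degree without $x$ is less than $D_0-1$. By (a), the excluded vertices number $\preceq n\rho$. So the neighbourhood of $x$ is a random neighbourhood $u_1,\dots,u_{D_x}$, conditioned on the samples being distinct and not excluded. We call the unconditioned law the \emph{reference law}. The conditioning event fails with probability $\preceq\rho+1/n$, so the true law has density at most $2$ with respect to the reference law.

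Put $h_x=He_x$ and $b=P_XH\psi_0$. Then $H\psi_0=\lambda_0\psi_0+b$ and $|b(x)|\preceq n^{-1/2}$. Let $z=E+i\eta$, with $E\in I$ and $0\le\eta\le n^{-\sigma}$, and write $F=F(z)$. Define
\begin{gather*}
 K=zP_X-P_X(H+HFH)P_X,\qquad \Theta=(1+FH)P_X,\qquad\Theta'=P_X(1+HF),\\
 \Delta_x=z-\sum_{i=1}^{D_x}F_{u_iu_i},\qquad \Xi=\operatorname{diag}(\Delta_x)-K .
\end{gather*}
All degrees are $\preceq1$, so $\|\Theta\|_\rc,\|\Theta'\|_\rc\preceq1$.

For $S\subseteq X$, let $G^S$ be the resolvent at $z$ of the compression of $H$ to $(\CC^{V_0}\cap\psi_0^\perp)\oplus\CC^S$, extended by zero. If $K^S$ is the principal submatrix of $K$ on $S$, block inversion gives
\begin{equation}\label{eq:block}
 G^S=F+\Theta(K^S)^{-1}\Theta' .
\end{equation}
Finally, $|\Delta_x(z)-\Delta_x(E)|\preceq\eta$. So Lemma~\ref{lem:upper} and \eqref{eq:decay} give, for $\max\{\eta,1/t_*\}\le\delta\le1$,
\begin{equation}\label{eq:smallball}
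 \PP\{|\Delta_x|\le\delta\}\preceq\delta,\qquad\EE\,\frac1{\max\{\delta,|\Delta_x|\}}\preceq1 .
\end{equation}
This holds under the reference law, even after conditioning on two of the samples.

\subsection{Proof of Theorem \ref{thm:modes}(i)}

\begin{proof}
Here $|X|\preceq n^{1/2-100\sigma}$, and no two hubs are adjacent. Take $z=\lambda_0$ and put $\bar\Delta_x=\max\{1/t_*,|\Delta_x|\}$. By \eqref{eq:smallball}, whp $\bar\Delta_x=|\Delta_x|$ for all hubs.

We have $|\Xi_{xy}|\le\sum_i|(Fh_y)(u_i)|$ for $y\ne x$, and $|\Xi_{xx}|\le\sum_{i\ne j}|F_{u_iu_j}|$. Each summand has mean $\preceq1/n$, because $\|F\|_\rc\preceq1$. Conditioning on the samples that it involves and using \eqref{eq:smallball}, we get
\[
 \EE\sum_{x,y}\frac{|\Xi_{xy}|}{\bar\Delta_x}\preceq\frac{|X|^2}n\preceq n^{-200\sigma},\qquad
 \EE\sum_x\frac1{\bar\Delta_x}\preceq|X| .
\]
So whp the Neumann series for $K^{-1}$ converges in the column-sum norm, and
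\[
 \sum_{x,y}|(K^{-1})_{xy}|\le2\sum_x|\Delta_x|^{-1}\le n^{1/2-50\sigma}.
\]
By \eqref{eq:block}, the compression of $H$ to $\psi_0^\perp$ has no eigenvalue within $n^{-1/2}$ of $\lambda_0$. By interlacing, $H$ has at most one there, counted with multiplicity.

Put $\chi=G^Xb=\Theta K^{-1}b$. Then
\[
 \|\chi\|\preceq n^{-50\sigma},\qquad (H-\lambda_0)(\psi_0+\chi)=\ip b\chi\psi_0,\qquad|\ip b\chi|=|\ip b{K^{-1}b}|\preceq n^{-1/2-50\sigma}.
\]
Hence the component of $\psi_0+\chi$ on eigenvalues farther than $n^{-1/2}$ from $\lambda_0$ has norm $o(1)$. There is therefore exactly one eigenvalue within that distance, and its eigenvector is $\psi_0+o(1)=f+o(1)$ up to a phase.

For the index, compare $H$ with $T+M'$ again. Since $\|M'\|_\HS\le d$, the matrix $M'$ has $O(1)$ eigenvalues above $E_*/2$. For $\kappa<\sqrt2$, the matrix $T$ has $n^{1-\kappa^2/2+o(1)}$ eigenvalues above $(1+o(1))E_*$, by the degree counts in Section~2.2.
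\end{proof}

\subsection{Proof of Theorem \ref{thm:modes}(ii)}

\begin{proof}
Now $n^{-1/2+100\sigma}\le\rho\le n^{-100\sigma}$. Block inversion gives
\begin{equation}\label{eq:feshbach}
 \ip{\psi_0}{(z-H)^{-1}\psi_0}=\frac1{z-\lambda_0-\Sigma(z)},\qquad\Sigma(z)=\ip b{G^Xb}.
\end{equation}
We show that $\Sigma$ is nearly constant in the region
\begin{equation}\label{eq:region}
 |z-\lambda_0|\le\rho n^\sigma,\qquad\eta=\im z\ge\rho n^{-\sigma}.
\end{equation}
Fix an $\FF$-measurable $z=E+i\eta$ in this region. Note that $|\Delta_x|\ge\im\Delta_x\ge\eta$ and $\|(K^S)^{-1}\|\le\|G^S\|\le1/\eta$. The argument has six steps.

\step{Step 1: The hubs hardly change a typical diagonal entry.}
Call $S\subseteq X$ \emph{tame} if $|G^S_{uu}-F_{uu}|\le\eta n^{-2\sigma}$ for all but $n^{1-\sigma}$ vertices $u$. We claim that with probability at least $1-n^{-10}$ every $S$ is tame.

Put $s=n^{-10\sigma}$, and reveal the neighbourhoods of the hubs in order. At the step of $x$, the event $|\Delta_x|\le2s$ has conditional probability $\preceq s$. The quantity
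\[
 \sum_{y<x}\bigl(|\ip{h_x}{Fh_y}|+|\ip{h_y}{Fh_x}|\bigr)+\sum_{i\ne j}|F_{u_iu_j}|
\]
is always $\preceq1$ and has conditional mean $\preceq\rho$. The entries of $\Xi$ are $\preceq1$. So Azuma's inequality and (b) give, with probability at least $1-n^{-10}$,
\[
 \#\{x:|\Delta_x|\le2s\}\preceq n\rho s,\qquad
 \|\Xi\|_\HS^2\preceq n\rho^2+\sqrt{n\rho}\preceq n\rho s^3 .
\]
Then every principal submatrix of $\Xi$ has $\preceq n\rho s$ singular values above $s$. It follows that every $K^S$ has $\preceq n\rho s$ singular values below $s$. Hence the trace norm of $(K^S)^{-1}$ is
\[
 \preceq n\rho s/\eta+n\rho/s\preceq n\rho s/\eta .
\]

Let $U$ be the set of $u$ for which row $u$ of $\Theta$ and column $u$ of $\Theta'$ both have absolute sum at most $\rho n^{2\sigma}$. The absolute sum of all entries of each matrix is $\preceq n\rho$, so $U$ omits $\preceq n^{1-2\sigma}$ vertices. A squared operator norm is at most the largest row sum times the largest column sum. Thus $\|P_U\Theta\|^2,\|\Theta'P_U\|^2\preceq\rho n^{2\sigma}$. By \eqref{eq:block},
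\[
 \sum_{u\in U}|G^S_{uu}-F_{uu}|\preceq\rho n^{2\sigma}\cdot n\rho s/\eta\le n^{1-6\sigma}\eta .
\]
Markov's inequality proves the claim.

\step{Step 2: A resonance bound in the presence of the other hubs.}
Let $G=G^S$ for a tame $S$. Let $h=h'+\sum_{i=1}^m\zeta_ie_{u_i}$, where $h'$ is any fixed vector, $D_0/2\le m\le3\ell^2$, and the samples $u_i$ and their phases $\zeta_i$ follow the reference law. We claim that
\begin{equation}\label{eq:wegner}
 \EE\,|z-\ip h{Gh}|^{-1}\preceq1 .
\end{equation}
We use the identity $-\im\ip\xi{G\xi}=\eta\|G\xi\|^2=\eta\|G^*\xi\|^2$.

Call $u$ \emph{good} if it satisfies the inequality in the definition of tameness. Then $\|Ge_u\|^2=\|G^*e_u\|^2\le2$. Call a pair $u,u'$ \emph{bad} if one of its members is not good, or if $|G_{uu'}|+|G_{u'u}|>\eta n^{-2\sigma}$. By Chebyshev's inequality, two independent samples form a bad pair with probability $O(n^{-\sigma}+n^{-1+4\sigma}\eta^{-2})=O(n^{-\sigma})$.

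Except with probability $1/n$, the samples contain fewer than $\lceil2/\sigma\rceil$ disjoint bad pairs. The exceptional event is harmless, because the integrand is at most $1/\eta\le n$. Otherwise there is a set $J$ of $O(1)$ indices such that no pair outside $J$ is bad. There are $\preceq1$ choices of $J$. Fix one, condition on its samples, and add their terms to $h'$. It remains to bound the expectation on the event that the other samples contain no bad pair.

Put $\eta'=\eta(1+\|Gh'\|^2)$. On this event $\|Gh'\|\le\|Gh\|+2m$, so
\[
 \im(z-\ip h{Gh})=\eta(1+\|Gh\|^2)\succeq\eta' .
\]
We may therefore assume that $\eta'\le1$. On the same event, $\re\ip h{Gh}$ is within $\eta$ of a constant plus $\sum_{i\notin J}\tilde y_i$, where
\[
 \tilde y_i=\re\bigl(G_{u_iu_i}+\overline{\zeta_i}\,\ip{e_{u_i}}{Gh'}+\zeta_i\ip{h'}{Ge_{u_i}}\bigr).
\]
The $\tilde y_i$ are independent and identically distributed. The two cross terms have second moment $O(\|Gh'\|^2/n)=O(\eta'^2/(n\eta^2))$. Also $\re F(z)_{uu}=F(E)_{uu}+O(\eta^2)$. Hence $|\tilde y_i-F(E)_{u_iu_i}|\le\eta'n^{-\sigma}$ with probability $1-O(n^{-\sigma})$. By \eqref{eq:decay}, Lemma~\ref{lem:upper} applies to the $\tilde y_i$ with $\delta=\eta'$. Its second bound proves \eqref{eq:wegner}.

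\step{Step 3: The hubs decouple.}
Put $v^S=G^Sb$. By \eqref{eq:block}, $v^S=\Theta P_Xv^S$, so $\|v^S\|_1\preceq\sum_{y\in S}|v^S(y)|$. For $x\in S$ and $S'=S\setminus\{x\}$, block inversion gives
\[
 G^S_{xx}=\frac1{z-\ip{h_x}{G^{S'}h_x}},\qquad v^S(x)=G^S_{xx}\bigl(b(x)+\ip{h_x}{v^{S'}}\bigr).
\]
Neither $G^{S'}$ nor $v^{S'}$ depends on the neighbours of $x$ in $V_0$. Condition on the other hubs and pass to the reference law. Apply \eqref{eq:wegner} with $h'$ consisting of the edges of $x$ inside $X$. For the term $v^{S'}(u_i)$, first condition on $u_i$ and include it in $h'$. The event that $S'$ is not tame contributes at most $n^{-5}$. We obtain $\EE|G^S_{xx}|\preceq1$ and
\begin{equation}\label{eq:cavity}
 \EE|v^S(x)-G^S_{xx}b(x)|\preceq n^{-5}+\frac1n\sum_{y\in S'}\EE|v^{S'}(y)|+\sum_{y\in S',\,y\sim x}\EE|v^{S'}(y)| .
\end{equation}
Let $\alpha_k$ be the maximum of $\EE|v^S(x)|$ over all $S$ and all $x\in S$ whose component in the graph induced on $S$ has at most $k$ vertices. Put $\alpha_0=0$. By (b) and \eqref{eq:cavity},
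\[
 \alpha_k\preceq n^{-1/2}+\rho\,\alpha_{k_0}+\alpha_{k-1}\qquad(1\le k\le k_0).
\]
As $k_0$ is fixed, $\alpha_{k_0}\preceq n^{-1/2}+\rho\,\alpha_{k_0}$, and so $\alpha_{k_0}\preceq n^{-1/2}$.

Now take $S=X$, and let $x$ have no neighbour in $X$. Then \eqref{eq:cavity} is $\preceq\rho n^{-1/2}$. Suppose that $S'$ is tame. If the samples of $x$ contain no bad pair, then $|1/G^X_{xx}-\Delta_x|\preceq\eta n^{-2\sigma}$, and hence $|G^X_{xx}-1/\Delta_x|\preceq n^{-2\sigma}|G^X_{xx}|$. Any given pair is bad with probability $O(n^{-\sigma})$. Conditionally on that pair, $|G^X_{xx}|+1/|\Delta_x|$ still has mean $\preceq1$, by \eqref{eq:wegner} and \eqref{eq:smallball}. Therefore
\[
 \EE|G^X_{xx}-1/\Delta_x|\preceq n^{-\sigma}.
\]
There are $\preceq n\rho^2$ other hubs. Each contributes $\preceq1/n$ in mean to $\Sigma(z)=\sum_x\overline{b(x)}v^X(x)$ and to the sum below. Altogether,
\begin{equation}\label{eq:decoupled}
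 \EE\Bigl|\Sigma(z)-\sum_{x\in X}\frac{|b(x)|^2}{\Delta_x}\Bigr|\preceq\rho n^{-\sigma}.
\end{equation}

\step{Step 4: A law of large numbers.}
The variable $\theta_x=|b(x)|^2/\Delta_x$ depends only on the neighbourhood of $x$. Let $m_x(z)$ be its mean under the reference law. By \eqref{eq:smallball}, $|m_x(z)|\preceq1/n$ and $\EE|\theta_x|^2\preceq1/(n^2\eta)$.

The event removed by the conditioning in Section~\ref{sect:restore} is a union of events that each involve at most two samples, of total probability $\preceq\rho$. So, by \eqref{eq:smallball} again, the mean of $\theta_x$ given all other hubs is within $\preceq\rho/n$ of $m_x(z)$. The same then holds given the earlier hubs. Orthogonality of martingale differences gives
\[
 \EE\Bigl|\sum_x\bigl(\theta_x-m_x(z)\bigr)\Bigr|\preceq\rho^2+\sqrt{\rho/(n\eta)}\preceq\rho n^{-\sigma}.
\]

\step{Step 5: The mean is nearly constant and has imaginary part of order $\rho$.}
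For $t>0$, the function $\chi_t(z)=\EE_ue^{-itF(z)_{uu}}$ is analytic and bounded by $1$ in the upper half-plane, and it is continuous up to $I$. Its Poisson representation and \eqref{eq:decay} show that, in the region \eqref{eq:region},
\[
 |\chi_t(z)|\le2d^{-A}+O(\eta)\le3d^{-A}\qquad(t_0\le t\le t_*).
\]
Under the reference law,
\[
 m_x(z)=-i\int_0^\infty\EE\bigl[|b(x)|^2e^{it\Delta_x}\bigr]\,dt .
\]
Each term in the expansion of $|b(x)|^2$ involves at most two samples. So the integrand is $\preceq n^{-1}e^{-t\eta}|\chi_t(z)|^{D_x-2}$ in absolute value. By \eqref{eq:power} and $t_*\eta\ge n^\sigma$, the range $t>t_0$ contributes $O(n^{-3})$. For $t\le t_0$ the integrand has Lipschitz constant $\preceq1/n$ in $z$.

Put $z_0=\lambda_0+i\rho$ and $\Sigma_0=\sum_xm_x(z_0)$. We have shown that $|\sum_xm_x(z)-\Sigma_0|\preceq\rho^2n^\sigma$. With \eqref{eq:decoupled} and Step~4, this gives
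\begin{equation}\label{eq:constant}
 \EE|\Sigma(z)-\Sigma_0|\preceq\rho n^{-\sigma},\qquad|\Sigma_0|\preceq\rho .
\end{equation}

Put $\Gamma=-\im\Sigma_0$. Every hub makes a nonnegative contribution to $\Gamma$. Let $D$ be given by Lemma~\ref{lem:lower}, and let $x>n/2$ be a hub with $D_x=D$. On the event of that lemma, $|b(x)|\ge n^{-1/2}$ and $|\Delta_x(z_0)|\preceq\rho$, while $\im\Delta_x(z_0)\ge\rho$. So $-\im\theta_x\succeq1/(n\rho)$ there, and $-\im m_x(z_0)\succeq1/n$. By (c) there are $\succeq n\rho$ such hubs. Hence
\[
 \Gamma=n^{-\kappa^2/2+o(1)}.
\]

\step{Step 6: The Cauchy law.}
Put $\lambda_*=\lambda_0+\re\Sigma_0$. For fixed $w$ in the upper half-plane, $z=\lambda_*+\Gamma w$ is $\FF$-measurable and lies in the region \eqref{eq:region}. By \eqref{eq:feshbach} and \eqref{eq:constant},
\[
 \int\frac{d\mu_{\psi_0}(\lambda)}{w-(\lambda-\lambda_*)/\Gamma}
 =\frac{\Gamma}{z-\lambda_0-\Sigma(z)}\prob\frac1{w+i}.
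\]
The limit is the Stieltjes transform of the standard Cauchy law. So the rescaled measure converges weakly in probability to that law. The limit has no atoms, so the distribution functions converge uniformly. Finally, $\mu_f$ and $\mu_{\psi_0}$ differ by at most $2\|f-\psi_0\|=o(1)$ on every set. This proves \eqref{eq:cauchy}. The last two assertions follow by considering the atoms and the characteristic function of the rescaled measure.
\end{proof}

\section{Special cases and interpretation}

\subsection{The two thresholds in familiar models}

The table gives the critical values of $\gamma=\lim np/\ell$ for the strongest mode. The outlier threshold in the first row is due to Krivelevich and Sudakov~\cite{KS}.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\toprule
Model & Strength $\Lambda$ & Outlier above & Cauchy resonance below\\
\midrule
Undirected $G(n,p)$ & $1$ & $\sqrt2$ & $1$\\[2pt]
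$p'=1/2$ & $1/2$ & $2\sqrt2$ & $2$\\[2pt]
$p'\in\{0,1\}$ & $3\sqrt3/(2\pi)$ & $2\sqrt2\,\pi/(3\sqrt3)$ & $2\pi/(3\sqrt3)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A bias produces all three behaviours at once}

For $r\ne\frac12$ there are infinitely many modes, and each has its own two thresholds. At a given $\gamma\in(0,\infty)$, the formulas for $\Lambda_k$ and $\Lambda_k'$ show that $\sqrt2\,c_*\gamma/\pi+O(1)$ modes give outliers, while $2c_*\gamma/\pi+O(1)$ give eigenvectors. So for large $\gamma$, a proportion close to $1-1/\sqrt2$ of the surviving modes cannot be seen at the ends of the spectrum. Every fixed mode with $\gamma\Lambda<1$ is a resonance. The walk $e^{itH}f$ then leaves $f$ on the time scale $n^{\gamma^2\Lambda^2/2+o(1)}$, with an exponential decay law.

The unbounded number of outliers in \cite[Corollary~1]{Mohar2026} thus comes from the mean only when $np/\ell\to\infty$. For finite positive $\gamma$, only finitely many modes lie beyond the eigenvalues of the stars.

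\subsection{Further questions}

Theorem~\ref{thm:modes} does not cover $\kappa=1$ or $np=o(\ell)$. Nor does it give the largest overlap with a single eigenvector when $\kappa<1$. Comparing the width with the spacing of the star eigenvalues suggests that $\max_j|\ip{\psi_j}f|^2=n^{-(1-\kappa^2)+o(1)}$. We have not proved this. It would require resolvent estimates on scales below $n^{-1/2}$.

\end{document}
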